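# Sharp Rates for Bandwidth Selection from a Fixed Number of Hold-Out Errors in a Periodic Semiparametric Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Zhou, Ji and Wang (2024) tune a spatially varying Gaussian mixture model for CT images by regressing five hold-out prediction errors on powers of the bandwidth. We determine how accurate any rule can be if it sees only a fixed number $G$ of such errors. We assume a Gaussian kernel and $n$ uniform training positions on a periodic cube of dimension $d\le3$, with a testing sample of comparable size. The parameter functions have five bounded derivatives, and the mean is not flat. The pilot bandwidths may be chosen adaptively in $[n^{-1/d+\kappa},1]$, for an arbitrarily small fixed $\kappa>0$.

In three dimensions, the minimax relative error for the asymptotically optimal bandwidth has order $1$, $n^{-1/4}$, $n^{-1/3}$, $n^{-8/19}$ and $n^{-1/2}$ for $G=1,\dots,5$. Thus five evaluations are necessary and sufficient for root-$n$ accuracy. The regression method with fixed pilot constants has rate $n^{-3/14}$, and no other use of its evaluations does better. For the exact minimizer of the prediction error, no fixed number of evaluations improves on $n^{-2/7}$, and three attain this rate. A barrier of this kind also occurs in dimension one, but not in dimension two.

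**Key words:** Bandwidth Selection; Cross Validation; Gaussian Mixture Model; Minimax Lower Bound; Query Complexity.

## 1. Introduction

Zeng, Zhou, Ji and Wang (2024), hereafter ZZJW, reconstruct blood vessels from chest CT data with a Gaussian mixture whose weights, means and variances depend smoothly on the voxel position. They fit it by a kernel-based expectation-maximization (KEM) algorithm. A model and algorithm of this type were studied for a scalar covariate by Huang, Li and Wang (2013).

A CT volume contains tens of millions of voxels, so each trial bandwidth is expensive. ZZJW therefore compute the hold-out error at only five pilot bandwidths, fit the theoretical error curve by least squares, and minimize the fitted curve. In their experiments, this regression (REG) method is faster and slightly more accurate than a search over 25 bandwidths. They give no convergence rate for it. This raises the question of how much information five hold-out errors contain.

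The theory of bandwidth selection does not answer this question, because it lets the selector use all the data. In one dimension, cross validation has relative error of order $n^{-1/10}$ (Härdle, Hall and Marron, 1988). Indirect cross validation improves this to $n^{-1/4}$ for densities (Savchuk, Hart and Sheather, 2010). For regression, Barreiro-Ures, Cao and Francisco-Fernández (2021) obtain the relative rate $n^{-3/10}$ by bagging. Double smoothing attains $n^{-1/2}$ with an auxiliary estimate of the regression function (Härdle, Hall and Marron, 1992; Neumann, 1995). For densities, Hall and Marron (1991) and Fan and Marron (1992) show that $n^{-1/2}$ is the best possible rate. These lower bounds do not depend on how often a criterion is evaluated.

To address this problem, we study all selectors that learn about the responses through $G$ hold-out errors. Each pilot may depend on the errors already seen, and the errors are reported exactly. We work with a Gaussian kernel, a uniform design on a periodic cube of dimension $d\le3$, $C^5$ parameter functions with a non-flat mean, and pilots in $[n^{-1/d+\kappa},1]$.

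In this setting, we make two contributions. First, we find the minimax rate for the bandwidth that ZZJW aim to estimate, for every fixed $G$. Their budget of five evaluations is exactly the smallest that permits root-$n$ accuracy. Pilots of the optimal order, as in the REG method, cannot come close to that accuracy. Second, we find the minimax rate for the exact minimizer of the prediction error. In dimensions one and three, this target depends on a functional that no fixed number of hold-out errors can recover.

The upper bounds combine two familiar devices: oversmoothed pilots, as in double smoothing, and polynomial extrapolation in the bandwidth, as in Ruppert (1997). The main work is in the lower bounds. As in information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988), we perturb the model in a direction that the chosen evaluations cannot see. Here all evaluations share one data set, so their noise must be controlled uniformly over the pilots, including pilots that nearly coincide.

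Section 2 gives the selectors and the theorems. Section 3 illustrates them in three dimensions, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. METHODOLOGY

### 2.1 Model and Notations

Let $X$ be uniform on $\mathbb D=(\mathbb R/\mathbb Z)^d$, where $d\in\{1,2,3\}$. Identifying opposite faces of the cube removes boundary effects. Given $X=x$, the response $Y$ has distribution $\sum_{m=1}^M\pi_m(x)\,\mathcal N\{\mu_m(x),\sigma_m^2(x)\}$. Write
$$f=\sum_{m=1}^M\pi_m\mu_m,\qquad \varepsilon=Y-f(X),\qquad \sigma_y^2=E\varepsilon^2 .$$
We have a training sample $(X_i,Y_i)$, $1\le i\le n$, and a testing sample $(X_l',Y_l')$, $1\le l\le n'$. All pairs are independent copies of $(X,Y)$.

It is convenient to index a bandwidth $h$ by $t=h^2$. The periodic Gaussian kernel is
$$K_t(x)=(2\pi t)^{-d/2}\sum_{k\in\mathbb Z^d}\exp\{-|x+k|^2/(2t)\}.$$
Given posterior weights $\hat\pi_{im}$ with $\sum_m\hat\pi_{im}=1$, the M step of the KEM algorithm sets
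$$\hat\pi_m(x)=\frac{\sum_i\hat\pi_{im}K_t(x-X_i)}{\sum_iK_t(x-X_i)},\qquad \hat\mu_m(x)=\frac{\sum_i\hat\pi_{im}K_t(x-X_i)Y_i}{\sum_i\hat\pi_{im}K_t(x-X_i)}.$$
After any M step, the prediction used by ZZJW is therefore
$$\hat f_t(x)=\sum_m\hat\pi_m(x)\hat\mu_m(x)=\frac{\sum_iK_t(x-X_i)Y_i}{\sum_iK_t(x-X_i)}.\tag{2.1}$$
This is the Nadaraya–Watson estimator, so we need no assumption on the initialization or convergence of KEM. The hold-out error and the square prediction error are
$$\mathscr L(t)=\frac1{n'}\sum_{l=1}^{n'}\{Y_l'-\hat f_t(X_l')\}^2,\qquad \mathrm{SPE}(t)=E\mathscr L(t).$$

Let $f_k$ be the Fourier coefficients of $f$, and define $a_j=\sum_{k\in\mathbb Z^d}(2\pi^2|k|^2)^j|f_k|^2$. In particular, $a_1=\int|\nabla f|^2/2$ and $a_2=\int(\Delta f)^2/4$. Put $\gamma(t)=n^{-1}(4\pi t)^{-d/2}$. The leading terms of the SPE are $\sigma_y^2+a_2t^2+\sigma_y^2\gamma(t)$; see Appendix C. They are minimized at the bandwidth
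$$h^*=\Big(\frac{d\,C_2}{C_1\,n}\Big)^{1/(d+4)},\qquad C_1=4a_2,\qquad C_2=(4\pi)^{-d/2}\sigma_y^2.\tag{2.2}$$

For $d=3$, these are the constants in Theorem 2 of ZZJW, who express them through the Fisher information $I$. To see this, let $p_m$ be the true posterior weights. Then $Y-f=\sum_mp_m(Y-\mu_m)+\sum_mp_m(\mu_m-f)$ is a linear combination of the scores, say with coefficient vector $\alpha$. The gradient of $f$ in the mixture parameters is thus $I\alpha$, and their formulas reduce to (2.2). In particular, the intercept $\sigma_y^2$ of the error curve already determines $C_2$.

### 2.2 Bandwidth Selection with a Fixed Budget

A **$G$-selector** chooses pilots $t_1,\dots,t_G$ one at a time and observes $\mathscr L(t_g)$ after each choice. It then returns a bandwidth $\hat h>0$. Every choice may be any measurable function of the errors already observed, of all training and testing positions, and of an independent random seed.

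The REG method is one example. It takes $G\ge3$ pilot bandwidths $C^{(g)}n^{-1/(d+4)}$, where we regard the distinct constants $C^{(g)}$ as fixed. It regresses $\mathscr L(t_g)$ on $1$, $t_g^2/4$ and $n^{-1}t_g^{-d/2}$, and uses the last two coefficients as $C_1$ and $C_2$ in (2.2).

We propose the following selector $\hat h_G$ for $2\le G\le5$.

**Evaluation step.** Take $\tau$ of the order given in Table 1. For $1\le g\le G$, evaluate $\mathscr L$ at $t_g=g\tau$.

**Interpolation step.** With the exponent set $\mathcal J$ of Table 1, solve the $G$ linear equations
$$\sum_{j\in\mathcal J}\hat c_j\,t_g^{\,j}=\frac{\mathscr L(t_g)}{1+\gamma(t_g)},\qquad 1\le g\le G.\tag{2.3}$$
Obtain $\hat h_G$ by substituting $\hat c_0$ for $\sigma_y^2$ and $\hat c_2$ for $a_2$ in (2.2).

*Table 1. The proposed selectors.*

| $G$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\mathcal J$ | $\{0,2\}$ | $\{0,2,3\}$ | $\{0,1,2,3\}$ | $\{0,1,2,3,4\}$ |
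| $\tau$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-4/(16+d)}$ | $n^{-1/6}$ |

To obtain bounds in expectation, we truncate $\hat c_0$, $\hat c_2$ and $-\hat c_3$ to a fixed compact subinterval of $(0,\infty)$. This interval contains all values of $\sigma_y^2$, $a_2$ and $a_3$ allowed by Condition (C1) below.

### 2.3 Asymptotic Properties

We use two conditions.

- **(C1)** (*Parameter Space*) The number $M\ge1$ is fixed. The parameter space $\Theta$ consists of all $\pi_m,\mu_m,\sigma_m$ with $C^5(\mathbb D)$ norms at most $C_\Theta$, such that $\pi_m$, $\sigma_m$ and $\int(\Delta f)^2$ are at least $1/C_\Theta$. Here $C_\Theta$ is any constant above a threshold depending only on $M$.
- **(C2)** (*Sample Sizes and Pilots*) The ratio $n'/n$ has a limit in $(0,\infty)$. All pilot bandwidths lie in $[n^{-1/d+\kappa},1]$, where $0<\kappa\le1/6$ is fixed.

Condition (C1) keeps $h^*$ of order $n^{-1/(d+4)}$. Condition (C2) covers the 80/20 split of ZZJW. Since $\kappa$ can be arbitrarily small, the pilots range from almost the spacing of the positions to the size of the image.

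Define
$$\rho_1=0,\qquad \rho_2=\frac14,\qquad \rho_3=\frac13,\qquad \rho_4=\frac8{16+d},\qquad \rho_G=\frac12\quad(G\ge5).$$
We measure relative error by $|\log(\hat h/h^*)|$. The upper bounds are proved in Appendix A.

**Theorem 1.** *Suppose that (C1) and (C2) hold.*

*(i) For $2\le G\le5$, we have $\sup_\Theta E|\log(\hat h_G/h^*)|=O(n^{-\rho_G})$.*

*(ii) The REG method with fixed pilot constants has relative error $O_p(n^{-d/(2d+8)})$, uniformly on $\Theta$.*

None of these rates can be improved, as the next theorem shows. It is proved in Appendix B.

**Theorem 2.** *Suppose that (C1) and (C2) hold, and fix $G\ge1$ and $C_{\max}>0$. There is $c>0$ such that the following statements hold for all large $n$.*

*(i) Every $G$-selector satisfies*
$$\sup_\Theta P\big\{|\log(\hat h/h^*)|\ge c\,n^{-\rho_G}\big\}\ge1/4 .$$

*(ii) If its pilot bandwidths never exceed $C_{\max}n^{-1/(d+4)}$, the same inequality holds with $n^{-d/(2d+8)}$ in place of $n^{-\rho_G}$.*

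The selectors $\hat h_G$ use deterministic pilots, so adaptivity brings no gain in rate. The proof of Theorem 2 uses only mixtures with constant weights, constant variances and separated means. The obstruction is therefore not caused by overlapping components.

### 2.4 Selection of the Exact Optimal Bandwidth

The bandwidth $h^*$ minimizes an approximation to the SPE. We next consider a bandwidth $h^\circ$ that minimizes $\mathrm{SPE}(h^2)$ itself over $[n^{-1/d+\kappa},1]$. Define
$$\rho_G^\circ=\min\{\rho_G,\ 2/(d+4)\}\quad\text{for }d\in\{1,3\},\qquad \rho^\circ_G=\rho_G\quad\text{for }d=2 .$$
The following result is proved in Appendix C.

**Theorem 3.** *Suppose that (C1) and (C2) hold.*

*(i) Uniformly on $\Theta$,*
$$\log\frac{h^\circ}{h^*}=\frac{h^{*2}}{2(d+4)}\Big\{\frac{3a_3}{a_2}+\frac{2(d-2)}{d}\,\frac{a_1}{\sigma_y^2}\Big\}+O(n^{-4/(d+4)}).\tag{2.4}$$

*(ii) For each fixed $G\ge1$, some $G$-selector satisfies $\sup_\Theta E|\log(\hat h/h^\circ)|=O(n^{-\rho_G^\circ})$. Conversely, there is $c>0$ such that, for all large $n$, every $G$-selector satisfies*
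$$\sup_\Theta P\big\{|\log(\hat h/h^\circ)|\ge c\,n^{-\rho^\circ_G}\big\}\ge1/4 .$$

For $d=1$, the risk expansion behind part (i) agrees with that of Barreiro-Ures, Cao and Francisco-Fernández (2021). The new statement is part (ii). A fixed number of hold-out errors cannot estimate $a_1$ consistently, and the coefficient of $a_1$ in (2.4) vanishes only for $d=2$.

## 3. CASE ILLUSTRATION

We now specialize the theorems to $d=3$, the dimension of a CT volume. This illustration is analytical, and we report no simulations.

*Table 2. Minimax relative errors in three dimensions under (C1) and (C2).*

| Target | $G=1$ | $G=2$ | $G=3$ | $G=4$ | fixed $G\ge5$ |
|---|---|---|---|---|---|
| $h^*$ | $1$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-8/19}$ | $n^{-1/2}$ |
| $h^\circ$ | $1$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-2/7}$ | $n^{-2/7}$ |

The REG method has worst-case rate $n^{-3/14}$ for both targets. Two well-placed pilots therefore give a better rate than any fixed number of pilots of order $n^{-1/7}$.

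The number five has a simple explanation. Appendix A shows that, for $n^{-1/3}\le t\le1$,
$$\frac{\mathscr L(t)}{1+\gamma(t)}=c_0+c_1t+a_2t^2-a_3t^3+\tfrac7{12}a_4t^4+O_p\big(t^5+n^{-1/2}t^2+n^{-1}t^{-3/4}\big),$$
where $c_1$ is a random slope of order $n^{-1/2}$. To read off $a_2$ with error $n^{-1/2}$, the last remainder requires $t$ to be at least of order $n^{-2/11}$. At that scale, none of the other four terms of the polynomial is negligible. Each costs one evaluation to remove. Theorem 2 shows that neither adaptive pilots, widely different scales nor nonlinear processing can save one of them.

## 4. CONCLUDING REMARKS

We have found the minimax rate of bandwidth selection from every fixed number of hold-out errors, for both the asymptotic and the exact optimum. In three dimensions, the five evaluations spent by the REG method can be placed so that the relative error for $h^*$ falls from $n^{-3/14}$ to $n^{-1/2}$.

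The results are asymptotic and concern a Gaussian kernel, a uniform periodic design and one train–test split. They also concern the bandwidth for prediction. By (2.1), this need not be the best bandwidth for an individual mixture component. Two questions remain open. One is how the rates change when several splits are averaged. The other is how fast $G$ must grow to pass the barrier in Theorem 3.

## SUPPLEMENTARY MATERIAL

Constants may depend on $d$, $M$, $G$, $C_{\max}$ and the constants in (C1) and (C2). They do not depend on $n$, the parameter or the pilots. Put $t_{\min}=n^{-2/d+2\kappa}$ and $\bar t=n^{-2/(d+4)}$. Then $t_{\min}\le n^{-1/d}\le\bar t$.

### Appendix A. Moment Bounds and Proof of Theorem 1

We allow complex $t$, so that bounds on derivatives in $t$ will follow from Cauchy's estimates. Let
$$\mathcal S=\{t\in\mathbb C:|\arg t|\le\pi/4,\ t_{\min}/2\le|t|\le2\},\qquad \nu_t=n^{-1/2}|t|^{-d/4}.$$
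On $\mathcal S$ we have $n^{-1/2}\lesssim\nu_t\lesssim n^{-d\kappa/2}$. For $|\arg t|\le\pi/4$ and $0<|t|\le4$,
$$|K_t|\le2^{d/2}K_{2|t|},\qquad \int_{[-1/2,1/2]^d}|K_t(z)|^p|z|^q\,dz\le C_{p,q}|t|^{q/2-d(p-1)/2}.\tag{A.1}$$
The identities $\int K_t=1$ and $K_t*K_s=K_{t+s}$ extend by analytic continuation. Write $P_t\varphi=K_t*\varphi$. Since $K_t$ is even, $\|\varphi-P_t\varphi\|_\infty\le C|t|\,\|\varphi\|_{C^2}$.

For $\varphi$ with bounded $C^2$ norm, define
$$\hat p_t(x)=\frac1n\sum_iK_t(x-X_i),\qquad U_t(x)=\frac1n\sum_iK_t(x-X_i)\varepsilon_i,$$
$$Z_t^\varphi(x)=\frac1n\sum_iK_t(x-X_i)\{\varphi(X_i)-P_t\varphi(x)\}.$$
Put $V_t=U_t/\hat p_t$, $D_t^\varphi=Z_t^\varphi/\hat p_t$ and $b_t=f-P_tf$. Then
$$f-\hat f_t=b_t-D_t^f-V_t.\tag{A.2}$$
The variables $\hat p_t(x)-1$, $U_t(x)$ and $Z_t^\varphi(x)$ are averages of independent centered terms. Rosenthal's inequality and (A.1) give, for every fixed $p\ge2$,
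$$\|\hat p_t(x)-1\|_{L^p}+\|U_t(x)\|_{L^p}\le C_p\nu_t,\qquad \|Z_t^\varphi(x)\|_{L^p}\le C_p\nu_t|t|^{1/2}.\tag{A.3}$$

Let $\mathcal E$ be the event that the following hold for all $x\in\mathbb D$ and $t\in\mathcal S$:

- $|\hat p_t(x)-1|\le1/2$;
- the averages of $K_{2|t|}(x-\cdot)$ over the training positions and over the testing positions are at most 2.

Here $n|t|^{d/2}\gtrsim n^{d\kappa}$, and all these functions have Lipschitz constants in $(x,t)$ that are polynomial in $n$. Bernstein's inequality on a net of polynomial size gives $P(\mathcal E^c)=O(n^{-k})$ for every $k$. On $\mathcal E$, both $V_t$ and $D_t^\varphi$ are holomorphic in $t$.

We write $A=O_*(a)$ if $E(|A|1_{\mathcal E})\le Ca$. For vectors indexed by the testing sample, let $\langle y,z\rangle=n'^{-1}\sum_ly_lz_l$ and $\|y\|^2=\langle y,\bar y\rangle$. In these expressions, a function stands for its values at the testing positions. The vector of testing errors is $\varepsilon'$.

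**Lemma A.1.** *Let $\varphi_0$ be a bounded nonrandom function, which may depend on $t$. Uniformly in $s,t\in\mathcal S$:*

*(a) $\|V_t\|^2=O_*(\nu_t^2)$ and $\|D_t^\varphi\|^2=O_*(\nu_t^2|t|)$.*

*(b) $\langle V_t,V_s\rangle=\sigma_y^2n^{-1}K_{t+s}(0)+O_*[\nu_t\nu_s\{\nu_t+\nu_s+\min(|t|,|s|)^{d/4}\}]$.*

*(c) Up to errors $O_*(\|\varphi_0\|_\infty\nu_t^2)$,*
$$\langle\varphi_0,V_t\rangle=\frac1n\sum_i\varepsilon_iP_t\varphi_0(X_i),\qquad \langle\varphi_0,D_t^\varphi\rangle=\frac1n\sum_i\{\varphi P_t\varphi_0-P_t(\varphi_0P_t\varphi)\}(X_i).$$
*Both sums have centered terms.*

*(d) $\langle\varepsilon',V_t\rangle=O_*(n^{-1/2}\nu_t)$, while $\langle\varepsilon',D_t^\varphi\rangle$ and $\langle V_t,D_t^\varphi\rangle$ are $O_*(n^{-1/2}\nu_t|t|^{1/2})$.*

*Proof.* Part (a) follows from (A.3). By (A.3) and Hölder's inequality, $(V_t-U_t)(x)1_{\mathcal E}$ and $(D_t^\varphi-Z_t^\varphi)(x)1_{\mathcal E}$ have $L^p$ norms $O(\nu_t^2)$.

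For (b), replacing $V$ by $U$ costs $O_*\{\nu_t\nu_s(\nu_t+\nu_s)\}$. By conditioning on the training sample, replacing the testing average by an integral costs $O_*(n^{-1/2}\nu_t\nu_s)$. Next,
$$\int U_tU_s=n^{-2}\sum_{i,k}K_{t+s}(X_i-X_k)\varepsilon_i\varepsilon_k .$$
The diagonal part is $n^{-1}K_{t+s}(0)\{\sigma_y^2+O_*(n^{-1/2})\}$. The off-diagonal part has second absolute moment at most $Cn^{-2}\int|K_{t+s}|^2\le Cn^{-2}|t+s|^{-d/2}$. Since $|t+s|\ge\max(|t|,|s|)$, this proves (b).

For (c), the same two replacements cost $O_*(\|\varphi_0\|_\infty\nu_t^2)$. The integrals $\int\varphi_0U_t$ and $\int\varphi_0Z_t^\varphi$ are the displayed sums.

The first two bounds in (d) follow from (a) by conditioning on the training sample and the testing positions. For the last bound, write $\langle V_t,D_t^\varphi\rangle=n^{-1}\sum_i\varepsilon_iy_i$, where
$$y_i=\frac1{n'}\sum_lK_t(X_l'-X_i)\,D_t^\varphi(X_l')/\hat p_t(X_l').$$
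The $y_i$ depend only on the positions. On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$|y_i|^2\le \frac C{n'}\sum_l|K_t(X'_l-X_i)|\,|D_t^\varphi(X_l')|^2,$$
and hence $n^{-1}\sum_i|y_i|^2\le C\|D_t^\varphi\|^2$. Conditioning on the positions and using (a) completes the proof. ∎

Let $B(t)=\int b_t^2=\sum_k|f_k|^2(1-e^{-2\pi^2|k|^2t})^2$. Condition (C1) bounds $a_1,\dots,a_5$, so Taylor's formula gives, on $\mathcal S$,
$$B(t)=a_2t^2-a_3t^3+\tfrac7{12}a_4t^4+O(|t|^5).\tag{A.4}$$

**Lemma A.2.** *Let $c_0=\|\varepsilon'\|^2$ and $c_1=n^{-1}\sum_i\varepsilon_i\Delta f(X_i)-\langle\varepsilon',\Delta f\rangle$. Then $c_0-\sigma_y^2$ and $c_1$ are $O_*(n^{-1/2})$. For real $t\in[n^{-1/d},1]$,*
$$\mathscr L(t)=c_0+c_1t+B(t)+\sigma_y^2\gamma(t)+O_*(n^{-1/2}t^2+n^{-1}t^{-d/4}),\tag{A.5}$$
$$\frac{\mathscr L(t)}{1+\gamma(t)}=c_0+c_1t+B(t)+O_*(n^{-1/2}t^2+n^{-1}t^{-d/4}).\tag{A.6}$$

*Proof.* The first assertion is a variance calculation. In the stated range, $\nu_t^2\le n^{-1/2}$. Therefore $\nu_t^3$, $t\nu_t^2$ and $t^{d/4}\nu_t^2$ are all at most $n^{-1/2}\nu_t=n^{-1}t^{-d/4}$.

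Expand $\mathscr L(t)=\|\varepsilon'+b_t-D_t^f-V_t\|^2$. By Lemma A.1(a) and (d), the terms $\|D_t^f\|^2$, $\langle V_t,D_t^f\rangle$ and $\langle\varepsilon',D_t^f+V_t\rangle$ belong to the remainder. By part (b) and $K_{2t}(0)=(4\pi t)^{-d/2}+O(1)$, so does $\|V_t\|^2-\sigma_y^2\gamma(t)$.

We have $\|b_t\|_{C^2}\le Ct$, so $\|b_t\|^2=B(t)+O_*(n^{-1/2}t^2)$. Both $b_t$ and $P_tb_t$ equal $-t\Delta f/2+O(t^2)$ uniformly. By part (c), $2\langle\varepsilon'-V_t,b_t\rangle$ is therefore $c_1t$ up to the remainder. Finally,
$$fP_tb_t-P_t(b_tP_tf)=fb_t-b_tP_tf+O(t^2)=O(t^2)$$
uniformly, so part (c) puts $\langle b_t,D_t^f\rangle$ in the remainder as well. This proves (A.5).

Equation (A.6) follows because $\gamma(t)\{\sigma_y^2-c_0-c_1t-B(t)\}=O_*\{\nu_t^2(n^{-1/2}+t^2)\}$. ∎

**Proof of Theorem 1.** Put $(c_2,c_3,c_4)=(a_2,-a_3,7a_4/12)$. By (A.4) and (A.6), the right side of (2.3) equals $\sum_{j\in\mathcal J}c_jt_g^j+O_*(\tau^2r)$. Here $r=n^{-1/2}+n^{-1}\tau^{-2-d/4}+r_G$, and
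$$r_2=\tau+n^{-1/2}\tau^{-1},\qquad r_3=\tau^2+n^{-1/2}\tau^{-1},\qquad r_4=\tau^2,\qquad r_5=\tau^3 .$$
For $d\le3$, the choices in Table 1 give $r=O(n^{-\rho_G})$. The generalized Vandermonde matrix $(g^j)_{g\le G,\,j\in\mathcal J}$ is fixed and invertible. Hence, before truncation,
$$\hat c_j-c_j=O_*(\tau^{2-j}n^{-\rho_G}),\qquad j\in\mathcal J.\tag{A.7}$$
After truncation, the loss is bounded and is at most $C(|\hat c_0-\sigma_y^2|+|\hat c_2-a_2|)$. This proves (i).

For (ii), apply (A.5) with $t_g\asymp\bar t$. It gives
$$\mathscr L(t_g)=c_0+C_1t_g^2/4+C_2n^{-1}t_g^{-d/2}+O_*(\bar t^{\,3}+n^{-1/2}\bar t+n^{-1}\bar t^{\,-d/4}).$$
Both regressors are fixed multiples of $\bar t^{\,2}$, and the remainder is $O_*(\bar t^{\,2}n^{-d/(2d+8)})$. The functions $1,x^4,x^{-d}$ are linearly independent on any three positive points. So $C_1$ and $C_2$ are estimated with error $O_p(n^{-d/(2d+8)})$. ∎

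### Appendix B. Proof of Theorem 2

We repeatedly use a classical consequence of Rolle's theorem (Pólya and Szegő, 1976, Part V).

**Zero bound.** *Let $\alpha_k$ be distinct real numbers and $p_k$ real polynomials. Unless it vanishes identically, the finite sum $\sum_kp_k(x)e^{\alpha_kx}$ has fewer than $\sum_k(1+\deg p_k)$ real zeros, counted with multiplicity.*

We write $\phi[s_0,\dots,s_k]$ for a divided difference, with repeated nodes allowed. For $\phi\in C^k$, it is continuous in the nodes and bounded by $\sup|\phi^{(k)}|/k!$. A combination $\sum_kx_k\phi[s_0,\dots,s_k]$ that vanishes for all polynomials $\phi$ has all $x_k=0$.

#### Step 1. A submodel

Let $J=2G+4$. For $1\le j\le J$, put
$$e_j(x)=\sqrt2\cos(2\pi jx_1),\qquad \lambda_j=2\pi^2j^2,\qquad \beta_j(t)=1-e^{-\lambda_jt}.$$
If $M\ge2$, let $\eta$ be uniform on $M$ distinct points, with mean zero and variance $\sigma_\eta^2=1/2$. If $M=1$, let $\eta=0$ and $\sigma_\eta^2=0$. Let $\epsilon\sim\mathcal N(0,1-\sigma_\eta^2)$, with $X,\eta,\epsilon$ independent, and put $\xi=\eta+\epsilon$. For $u=(u_0,\dots,u_J)$, consider
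$$Y=\sum_{j=1}^J\sqrt{u_j}\,e_j(X)+\sqrt{u_0}\,\xi .$$
This is an $M$-component model with $\sigma_y^2=u_0$ and $a_k=\sum_{j\ge1}u_j\lambda_j^k$.

Let $u$ range over a box $\mathcal Q$ with $u_0\in[1,2]$, $u_1\lambda_1^2\in[1/16,1/12]$, and $u_j\in[u_*,2u_*]$ for $j\ge2$. Choose the constant $u_*>0$ so small that $a_2\le1/8$ and the terms with $j\ge2$ have total $C^5$ norm at most one. The submodel then lies in $\Theta$ once $C_\Theta$ exceeds a threshold depending only on $M$.

In this appendix, $V_t$ is formed from the $\xi_i$. Lemma A.1 applies with $\sigma_y^2=1$, and its part (d) holds with the testing vector $\eta'$ in place of $\varepsilon'$. Define
$$F_0(t)=\eta'-V_t,\qquad F_j(t)=\beta_j(t)e_j-D_t^{e_j},\qquad R_u(t)=\sum_{j=0}^J\sqrt{u_j}\,F_j(t).$$
The vector of testing residuals is $\sqrt{u_0}\,\epsilon'+R_u(t)$. With $\bar\epsilon=\epsilon'/\|\epsilon'\|$, we obtain
$$\mathscr L(t)=L_u(t)+\langle\bar\epsilon,A_u(t)\rangle,\tag{B.1}$$
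where
$$L_u(t)=u_0\|\epsilon'\|^2+\|R_u(t)\|^2,\qquad A_u(t)=2\sqrt{u_0}\,\|\epsilon'\|\,R_u(t).$$

Let $\mathcal T$ consist of all positions, the $\xi_i$, $\eta'$, $\|\epsilon'\|$ and the selector's seed. Its law does not depend on $u$. Given $\mathcal T$, the functions $L_u$ and $A_u$ are fixed, and $\bar\epsilon$ is uniform on the Euclidean sphere of radius $\sqrt{n'}$.

#### Step 2. Linear combinations of evaluations

For distinct pilots $t_1,\dots,t_G\in[t_{\min},1]$ and $w\in\mathbb R^G$, write $w(\phi)=\sum_gw_g\phi(t_g)$. Define
$$[w]_b^2=\sum_{j=1}^Jw(\beta_j)^2,\qquad [w]_v^2=\frac1n\sum_{g,k}w_gw_kK_{t_g+t_k}(0),$$
$$[w]^2=\sigma_\eta^2w(1)^2+[w]_b^2+[w]_v^2 .$$
Step 3 will show that the conditional noise in $w(\mathscr L)$ has size $n^{-1/2}[w]$. Put $\omega_t=\nu_t+|t|^G$, and let $\mathsf A$ be the measure on $\mathcal S$ with density $|t|^{-2}\omega_t^{-1}$ with respect to area. Fix a smooth function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$.

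**Lemma B.1.** *Uniformly in the pilots and in $w$:*

*(a) If $\phi(0)=0$, then $|w(\phi)|\le C[w]_b\|\phi\|_{C^G[0,1]}$.*

*(b) $|w(\phi)|\le C[w]_v\max_{0\le k<G}\sup_{t_{\min}\le t\le1}t^k|\phi^{(k)}(t)|/\nu_t$.*

*(c) If $\phi$ is holomorphic in the interior of $\mathcal S$, then $|w(\phi)|\le C[w]\int|\phi|\,d\mathsf A$.*

*Proof.* (a) Form the matrix of successive divided differences of $1,e^{-\lambda_1t},\dots,e^{-\lambda_Gt}$ at the nodes $0,t_1,\dots,t_G$. It is continuous in $(t_1,\dots,t_G)\in[0,1]^G$, and it is invertible by the zero bound. Its inverse is therefore uniformly bounded. Thus $\phi$ agrees at these nodes with a combination of the exponentials whose coefficients are $O(\|\phi\|_{C^G})$. This combination vanishes at zero, so it is a combination of $\beta_1,\dots,\beta_G$. The Cauchy–Schwarz inequality gives (a).

(b) Put $S(w)=n[w]_v^2$. It suffices to prove, for arbitrary distinct nodes in $(0,1]$, that
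$$|w(\phi)|\le C\,S(w)^{1/2}\max_{k<G}\sup_t t^{d/4+k}|\phi^{(k)}(t)|,$$
where the supremum is over the convex hull of the nodes. This statement does not involve $n$.

Suppose that the best constant tends to infinity along a sequence of nodes, weights and functions. Pass to a subsequence on which all nodes converge and all their ratios converge in $[0,\infty]$. Group together the nodes whose ratios have finite positive limits. In group $r$, let $T_r$ be the largest node, and write its nodes as $T_rs_{r0},T_rs_{r1},\dots$. The $s_{rk}$ stay bounded away from zero. There are unique numbers $x_{rk}$ such that
$$w(\phi)=\sum_rT_r^{d/4}\sum_kx_{rk}\,\phi(T_r\,\cdot)[s_{r0},\dots,s_{rk}]\quad\text{for all }\phi.$$
Normalize $w$ so that $\sum x_{rk}^2=1$, and assume that the $x_{rk}$ converge. Then $|w(\phi)|\le C\max_k\sup_tt^{d/4+k}|\phi^{(k)}(t)|$. We reach a contradiction by showing that $\liminf S(w)>0$.

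We have $|\partial_t^kK_t(0)|\le Ct^{-d/2-k}$ for $0<t\le2$. So the contribution of two different groups to $S(w)$ is at most $C(T_rT_{r'})^{d/4}(T_r+T_{r'})^{-d/2}$ in absolute value, which tends to zero.

Within a group, $T_r^{d/2}K_{T_rs}(0)$ converges with all derivatives, locally uniformly in $s>0$. The limit is $(2\pi s)^{-d/2}$ if $T_r\to0$, and it is $T^{d/2}\sum_{k\in\mathbb Z^d}e^{-2\pi^2|k|^2Ts}$ if $T_r\to T>0$. In both cases it has the form $\int e^{-\lambda s}\,d\Lambda_r(\lambda)$, for a positive measure $\Lambda_r$ with infinite support. With the limiting nodes and coefficients, therefore,
$$S(w)\to\sum_r\int\Big\{\sum_kx_{rk}\,e^{-\lambda\,\cdot}[s_{r0},\dots,s_{rk}]\Big\}^2d\Lambda_r(\lambda).$$
For some $r$, the $x_{rk}$ are not all zero. The expression in braces is then an exponential polynomial in $\lambda$, and its Taylor series shows that it is not identically zero. It has finitely many zeros, so the integral is positive.

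(c) For $t\in[t_{\min},1]$, the disc with center $t$ and radius $t/2$ lies in $\mathcal S$. Cauchy's estimate in area form gives
$$t^k|\phi^{(k)}(t)|\le C\omega_t\int|\phi|\,d\mathsf A,\qquad 0\le k\le G.$$
The two terms of $\omega_t$ are equal at $t_\dagger=n^{-2/(4G+d)}$, which is at least $t_{\min}$. Apply (b) to $\phi(t)\chi(t/t_\dagger)$, on whose support $\omega_t\le C\nu_t$. Apply (a) to $\phi(t)\{1-\chi(t/t_\dagger)\}$, extended by zero to $[0,1]$, on whose support $\omega_t\le2t^G$. ∎

By duality, the lemma also holds for vector-valued $\phi$.

Call a random function $\phi$ **negligible** if it is holomorphic in $t$ on the event $\mathcal E$ and $|\phi(t)|=O_*\{\nu_t(\nu_t+|t|^{1/4})\}$. There is $b>0$ such that
$$\nu_t(\nu_t+|t|^{1/4})\le Cn^{-b}\omega_t\qquad(t\in\mathcal S).\tag{B.2}$$
Indeed, the factor in parentheses is polynomially small when $|t|\le n^{-1/(4G+4)}$. For larger $|t|$, we have $\nu_t\le Cn^{-1/4}|t|^G$. Since $\int\omega_t\,d\mathsf A=O(\log n)$, a negligible function satisfies $\int|\phi|\,d\mathsf A=o_p(1)$. Lemma B.1(c) then gives $|w(\phi)|=o_p(1)[w]$, simultaneously for all pilots and all $w$.

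#### Step 3. Invisible directions

For $v=(v_0,\dots,v_J)$, put $\psi_v(t)=v_0+\sum_{j\ge1}v_j\beta_j(t)^2$. Fix a constant $C_0$. Call $v$ **invisible** at the pilots $t_1,\dots,t_G$ if
$$|v|\le C_0,\qquad |v_0|\le C_0\min_gt_g,\qquad |w(\psi_v)|\le C_0n^{-1/2}[w]\ \text{ for all }w\in\mathbb R^G.\tag{B.3}$$

**Lemma B.2.** *For large $n$, there is a $\mathcal T$-measurable event $\mathcal G$ of probability at least $0.9$ on which*
$$C^{-1}[w]\le\|w(A_u)\|\le C[w],\qquad \|w(A_u-A_{u'})\|\le C|u-u'|\,[w],\tag{B.4}$$
$$|w(v^\top\nabla_uL_u)|\le Cn^{-1/2}[w].\tag{B.5}$$
*These bounds hold simultaneously for all distinct pilots, all $w$, all $u,u'\in\mathcal Q$ and all invisible $v$. The constant $C$ may depend on $C_0$.*

*Proof.* By Lemma A.1, the vectors $D_t^{e_j}$ and the scalars $\langle e_j,V_t\rangle$ and $\langle\eta',V_t\rangle$ are negligible. By (B.2), the remainder in Lemma A.1(b) is $O_*(n^{-b}\omega_t\omega_s)$. Applying Lemma B.1(c) in each variable gives
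$$\|w(V)\|^2=[w]_v^2+o_p(1)[w]^2.$$
The empirical Gram matrix of $\eta',e_1,\dots,e_J$ converges in probability to $\mathrm{diag}(\sigma_\eta^2,1,\dots,1)$, and $\eta'=0$ when $\sigma_\eta=0$. Hence, uniformly in the pilots, $w$ and $y\in\mathbb R^{J+1}$,
$$\Big\|\sum_{j=0}^Jy_jw(F_j)\Big\|^2=y_0^2\{\sigma_\eta^2w(1)^2+[w]_v^2\}+\sum_{j\ge1}y_j^2w(\beta_j)^2+o_p(1)|y|^2[w]^2 .$$
The coordinates of $u$ are bounded above and away from zero, and $\|\epsilon'\|^2$ converges in probability to $1-\sigma_\eta^2$. So (B.4) holds with probability tending to one.

For (B.5), write
$$L_u=u_0+\sum_{j\ge1}u_j\beta_j^2+u_0\zeta+u_0\phi_0+\sum_{(j,k)\ne(0,0)}\sqrt{u_ju_k}\,\phi_{jk}.$$
Here $\zeta=\|\epsilon'\|^2+\|\eta'\|^2-1=O_p(n^{-1/2})$ and $\phi_0(t)=\langle V_t,V_t\rangle-2\langle\eta',V_t\rangle$. For $j,k\ge1$,
$$\phi_{0j}=\phi_{j0}=\beta_j\langle\eta'-V_t,e_j\rangle-\langle\eta'-V_t,D_t^{e_j}\rangle,$$
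$$\phi_{jk}=\beta_j\beta_k\{\langle e_j,e_k\rangle-1_{j=k}\}-\beta_j\langle e_j,D_t^{e_k}\rangle-\beta_k\langle e_k,D_t^{e_j}\rangle+\langle D_t^{e_j},D_t^{e_k}\rangle .$$
Thus $v^\top\nabla_uL_u$ equals $\psi_v+v_0\zeta+v_0\phi_0$ plus a combination of the $\phi_{jk}$ with bounded coefficients. The term $\psi_v$ is covered by (B.3). We treat the others in turn.

*The terms $\phi_{jk}$.* By Lemma A.1(c), the leading term of $\langle e_j,V_t\rangle$ is $e^{-\lambda_jt}n^{-1}\sum_i\xi_ie_j(X_i)$. The leading term of $\langle e_j,D_t^{e_k}\rangle$ is the training average of a centered trigonometric polynomial of degree at most $2J$, whose coefficients are fixed smooth functions of $t$. Also,
$$|\beta_j(t)|\le C|t|,\qquad |t|\nu_t^2\le Cn^{-1/2}\nu_t|t|^{1/4},$$
where the second bound uses $d\le3$. By Lemma A.1, each $\sqrt n\,\phi_{jk}$ is therefore a negligible function plus a finite combination, with $O_p(1)$ coefficients, of fixed smooth functions vanishing at zero. Lemma B.1(a) and (c) give $|w(\phi_{jk})|=O_p(n^{-1/2})[w]$ uniformly.

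*The term $v_0\zeta$.* By (B.3),
$$|v_0w(1)|\le|w(\psi_v)|+\sum_{j\ge1}|v_j|\,|w(\beta_j^2)|\le C[w],$$
where we applied Lemma B.1(a) to $\beta_j^2$. This term is also $O_p(n^{-1/2})[w]$.

*The term $v_0\phi_0$.* Since $\phi_0(t)=O_*(\nu_t^2)$, the function $\sqrt n\,t\phi_0(t)$ is negligible. Define
$$H(t)=\frac{v_0}{t}\Big(1-\prod_{g=1}^G\frac{t_g-t}{t_g+t}\Big).$$
Each factor in the product has modulus at most one on $\mathcal S$. Hence $|H(t)|\le2|v_0|\sum_gt_g^{-1}\le2GC_0$. Moreover, $t_gH(t_g)=v_0$. Lemma B.1(c) gives
$$|v_0w(\phi_0)|=|w(H\,t\phi_0)|\le C[w]\int|t\phi_0|\,d\mathsf A=o_p(n^{-1/2})[w].$$

All the random factors above are $\mathcal T$-measurable and do not depend on the pilots, $w$, $u$ or $v$. Taking $C$ large proves the lemma. ∎

#### Step 4. Adaptive selectors cannot detect invisible directions

**Lemma B.3.** *Let $T$ be a continuously differentiable function on $\mathcal Q$ and let $\delta>0$. Both may depend on $n$. Suppose that every allowed set of $G$ distinct pilots has an invisible direction $v$ with $|v^\top\nabla T|\ge\delta$ throughout $\mathcal Q$. Then there is $c>0$, not depending on $T$ or $\delta$, such that for large $n$ every output $\hat T$ of a $G$-selector satisfies*
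$$\sup_{u\in\mathcal Q}P_u\{|\hat T-T(u)|\ge c\delta\}\ge1/4 .$$

*Proof.* A repeated pilot gives no new information, so we may assume that the pilots are distinct. Fix $\mathcal T$ in $\mathcal G$. The vector $\ell\in\mathbb R^G$ of observed errors then determines the pilots and $\hat T$. At these pilots, put
$$\mathbf L_u=\{L_u(t_g)\}_g,\qquad \Sigma_u=\{n'^{-1}\langle A_u(t_g),A_u(t_k)\rangle\}_{g,k},\qquad Q_u=(\ell-\mathbf L_u)^\top\Sigma_u^{-1}(\ell-\mathbf L_u).$$
The matrix $\Sigma_u$ is positive definite by (B.4).

We first find the conditional density of $\ell$. Apply the Gram–Schmidt process to $A_u(t_1),\dots,A_u(t_G)$, obtaining Euclidean unit vectors $o_1,\dots,o_G$, and put $z_g=o_g^\top\bar\epsilon$. The vector $o_g$ is determined by $z_1,\dots,z_{g-1}$. Given these coordinates, the remaining part of $\bar\epsilon$ is uniform on a sphere orthogonal to $o_1,\dots,o_{g-1}$. By induction, $z$ has the law of the first $G$ coordinates of $\bar\epsilon$.

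By (B.1), $\ell-\mathbf L_u$ is the lower Cholesky factor of $\Sigma_u$ applied to $z$. Row $g$ of this relation has coefficients depending only on $\ell_1,\dots,\ell_{g-1}$. Changing variables one coordinate at a time gives the density
$$p_u(\ell)=C_{n',G}\,(\det\Sigma_u)^{-1/2}\,(1-Q_u/n')_+^{(n'-G-2)/2}.\tag{B.6}$$
Also, $Q_u=|z|^2$ has mean $G$. Hence $Q_u\le20G$ with conditional probability at least $0.95$.

Now fix $\ell$ as well, and take the invisible direction $v$ for its pilots. Let $\alpha>0$ be a small constant. Let $\mathcal Q_0$ be the set of points of $\mathcal Q$ at distance at least $\alpha C_0$ from the boundary. For $u\in\mathcal Q_0$ and $u'=u+\alpha v$, Lemma B.2 gives, for all $w$,
$$w^\top\Sigma_{u'}w=\{1+O(\alpha)\}\,w^\top\Sigma_uw,\qquad |w^\top(\mathbf L_{u'}-\mathbf L_u)|\le C\alpha\,(w^\top\Sigma_uw)^{1/2}.$$
Thus $\det\Sigma_{u'}/\det\Sigma_u=1+O(\alpha)$, and $|Q_{u'}-Q_u|\le C\alpha$ whenever $Q_u\le20G$. By (B.6), we can fix $\alpha$ so that, for large $n$,
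$$p_u(\ell)\le2p_{u'}(\ell)\quad\text{whenever }Q_u\le20G.$$
We also take $\alpha$ small enough that $\mathcal Q_0$ has at least $0.9$ of the volume of $\mathcal Q$.

Let $\mathrm{err}(u)$ be the indicator that $|\hat T-T(u)|\ge\alpha\delta/2$. Since $|T(u')-T(u)|\ge\alpha\delta$, we have $\mathrm{err}(u)+\mathrm{err}(u')\ge1$. For fixed $\ell$, the map $u\mapsto u'$ is a translation. Therefore
$$\int_{\mathcal Q_0}1\{Q_u\le20G\}\,p_u(\ell)\,du\le3\int_{\mathcal Q}\mathrm{err}(u)\,p_u(\ell)\,du .$$
Integrate over $\ell$ and then over $\mathcal T$ in $\mathcal G$. Under the uniform prior on $\mathcal Q$, the error probability is at least $0.9\times0.9\times0.95/3>1/4$. ∎

#### Step 5. Construction of the directions

**Lemma B.4.** *Let $\psi(t)=v_0+t^2q(t)$, where $q$ is a polynomial, and let $x\in\mathbb R$. For any distinct pilots in $(0,1]$, there are $v_1,\dots,v_J$ such that $\psi_v=\psi$ at the pilots and*
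$$\sum_{j\ge1}v_j\lambda_j=x,\qquad \sum_{j\ge1}v_j\lambda_j^2=q(0),\qquad \sum_{j\ge1}v_j\lambda_j^3=-q'(0).$$
*They satisfy $\max_{j\ge1}|v_j|\le C(|x|+\|q\|_{C^{G+1}[0,1]})$.*

*Proof.* Put $q_\lambda(t)=(1-e^{-\lambda t})^2/t^2$. Then
$$q_\lambda(t)=\sum_{k\ge2}\frac{(-1)^k(2^k-2)}{k!}\lambda^kt^{k-2},\tag{B.7}$$
so $q_\lambda(0)=\lambda^2$ and $q_\lambda'(0)=-\lambda^3$. We need $\sum_jv_j\lambda_j=x$, and we need $\sum_jv_jq_{\lambda_j}$ to interpolate $q$ at the nodes $0,0,t_1,\dots,t_G$.

Consider the $(G+3)\times J$ matrix whose $j$th column consists of $\lambda_j$ and the $G+2$ successive divided differences of $q_{\lambda_j}$ at these nodes. It is continuous on $[0,1]^G$. If it has full row rank everywhere, compactness gives a uniformly bounded right inverse, and the lemma follows.

A vanishing combination of the rows gives a function $y\lambda+\mathcal D(q_\lambda)$ with zeros at $\lambda_1,\dots,\lambda_J$. Here $\mathcal D$ is a combination of the divided differences. This function is an exponential polynomial in $\lambda$. If the node zero has multiplicity $r\ge2$, its polynomial part has degree at most $r+1$. A positive node $t$ of multiplicity $r'$ contributes $e^{-\lambda t}$ and $e^{-2\lambda t}$, each multiplied by a polynomial of degree less than $r'$. The total number of coefficients is at most
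$$(r+2)+2(G+2-r)\le J.$$
By the zero bound, the function vanishes identically. All coefficients in (B.7) are nonzero, so $y=0$ and $\mathcal D$ annihilates every polynomial. The combination is therefore trivial. ∎

**Proof of Theorem 2.** Let $\delta$ be the claimed rate. For each set of pilots, ordered as $t_1<\dots<t_G$, we construct a polynomial $\psi(t)=v_0+t^2q(t)$ of degree at most $G+1$ with bounded coefficients, such that
$$\delta/2\le q(0)\le\delta,\qquad |v_0|\le\delta t_1,\qquad |w(\psi)|\le Cn^{-1/2}[w]\ \text{ for all }w.\tag{B.8}$$
Lemma B.4 with $x=0$ then gives an invisible direction $v$. For $T=\log h^*$, formula (2.2) yields
$$(d+4)\,|v^\top\nabla T|=\Big|\frac{q(0)}{a_2}-\frac{v_0}{u_0}\Big|\ge4\delta-\delta ,$$
and Lemma B.3 finishes the proof.

For part (ii), take $\psi=\delta t^2$ and put $\tau_0=C_{\max}^2\bar t$. At the pilots, $\psi$ agrees with $\psi(t)\chi(t/\tau_0)$. Lemma B.1(b) gives $|w(\psi)|\le Cn^{1/2}\delta\tau_0^{2+d/4}[w]$. Since $\delta\,\bar t^{\,2+d/4}=n^{-1}$, (B.8) holds.

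For part (i), if $G=1$, take $\psi=t^2-t_1^2$. If $G\ge5$, take $\psi=n^{-1/2}t^2$ and use Lemma B.1(a).

It remains to treat $G\in\{2,3,4\}$, with $\delta=n^{-\rho_G}$. Put
$$\tau_1=\delta^{1/(G-1)},\qquad \tau_2=(n\delta)^{-4/(8+d)}.$$
Substituting the values of $\rho_G$ shows that
$$\delta\tau_1\le n^{-1/2},\qquad \delta\tau_2^{2+d/4}=n^{-1},\qquad \delta\le\tau_2^{G-2}.\tag{B.9}$$
Write $\Pi(t)=\prod_g(1-t/t_g)=\sum_k(-1)^ks_kt^k$, with $s_k=0$ for $k>G$. The $s_k$ are the elementary symmetric functions of the numbers $1/t_g$. Hence
$$s_2\le s_1^2/2,\qquad s_k\le s_1s_{k-1},\qquad 1\le s_k\,t_1\cdots t_k\le\tbinom Gk\quad(k\le G).$$

*Case 1: $t_2\ge\tau_1$.* Take
$$\psi(t)=-\delta s_1^{-2}(1+s_1t)\,\Pi(t).$$
Its linear coefficient is zero, $q(0)=\delta(1-s_2/s_1^2)$, and $|v_0|\le\delta t_1^2$. For $3\le k\le G+1$, the coefficient of $t^k$ has modulus at most $\delta s_{k-1}/s_1\le C\delta\tau_1^{-(k-2)}\le C$. Since $\psi$ vanishes at every pilot, (B.8) holds.

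*Case 2: $t_2<\tau_1$, and either $G=2$ or $t_3\ge\tau_2$.* Take
$$\psi(t)=\delta s_2^{-1}\{\Pi(t)+s_1t\}.$$
Its linear coefficient is zero, $q(0)=\delta$, and $|v_0|\le\delta t_1t_2$. For $3\le k\le G$, the coefficient of $t^k$ has modulus $\delta s_k/s_2\le C\delta\tau_2^{-(k-2)}\le C$. At the pilots, $\psi$ agrees with the linear function $\delta(s_1/s_2)t$. Its slope is at most $C\delta t_2\le Cn^{-1/2}$ by (B.9). Lemma B.1(a) gives (B.8).

*Case 3: $t_2<\tau_1$, $G\ge3$ and $t_3<\tau_2$.* Take
$$\psi(t)=\delta t^2\prod_{g:\,t_g\ge\tau_2}(1-t/t_g).$$
The product has at most $G-3$ factors, so the coefficients are bounded by (B.9). At every pilot, $\psi$ agrees with $\psi(t)\chi(t/\tau_2)$. Lemma B.1(b) gives
$$|w(\psi)|\le Cn^{1/2}\delta\tau_2^{2+d/4}[w]=Cn^{-1/2}[w].$$
Thus (B.8) holds in all cases. ∎

For use below, we record that all three cases satisfy
$$|q'(0)|\le C\delta/\min(\tau_1,\tau_2),\tag{B.10}$$
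while $q'(0)=0$ for $G=1$ and for $G\ge5$.

### Appendix C. Proof of Theorem 3

**Part (i).** We return to the notation of Appendix A. Put $W_t=U_t+Z_t^f$ and
$$\mathcal R(t)=E\Big\{1_{\mathcal E}\int(b_t-W_t/\hat p_t)^2\Big\}.$$
This function is holomorphic in the interior of $\mathcal S$. For real $t$, we have $|\hat f_t|\le\max_i|Y_i|$. Hence
$$\mathrm{SPE}(t)=\sigma_y^2+\mathcal R(t)+O(n^{-k})\quad\text{for every }k.\tag{C.1}$$

We first locate the minimizer. For real $t\in[t_{\min},1]$, (A.3) and $EW_t=0$ give
$$\mathcal R(t)^{1/2}=\Big\{B(t)+\int EW_t^2\Big\}^{1/2}+O(\nu_t^2).$$
Here $\sigma_y^2\gamma(t)\le\int EW_t^2\le C\nu_t^2$. Also $B(t)\asymp t^2$, by (A.4), (C1) and the monotonicity of $B$. Thus $\mathcal R(t)\asymp t^2+\nu_t^2$, and every minimizer of the SPE has order $\bar t$.

Now let $t\in\mathcal S$ with $|t|\asymp\bar t$, so that $\nu_t\asymp\bar t$. Write $\tilde p_t=\hat p_t-1$. Each of $b_t$, $W_t$ and $\tilde p_t$ has all $L^p$ norms $O(\bar t)$ at each $x$. From $1/\hat p_t=1-\tilde p_t+\tilde p_t^2/\hat p_t$, we obtain
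$$\mathcal R(t)=B(t)+\int\big\{EW_t^2+2b_tE(W_t\tilde p_t)-2E(W_t^2\tilde p_t)\big\}+O(\bar t^{\,4}).$$
By independence and (A.1), $E(W_t^2\tilde p_t)=O(n^{-2}|t|^{-d})=O(\bar t^{\,4})$. Since $K_t$ is even,
$$E(W_t\tilde p_t)(x)=\frac1n\int K_t^2(z)\{f(x+z)-P_tf(x)\}\,dz=O(\nu_t^2|t|)=O(\bar t^{\,3}).$$
The remaining term is
$$\int EW_t^2=\frac1n\int K_t^2(z)\Big[\sigma_y^2+\int\{f(x+z)-P_tf(x)\}^2dx\Big]dz .$$
By Taylor's formula, the inner integral equals $\int(z^\top\nabla f)^2$, plus an odd function of $z$, plus $O(|z|^4+|t|^2)$. Up to exponentially small errors,
$$\frac1n\int K_t^2=\gamma(t),\qquad \frac1n\int K_t^2(z)\,zz^\top dz=\frac{t\gamma(t)}2\,I_d .$$
Combining these facts gives
$$\mathcal R(t)=a_2t^2-a_3t^3+\gamma(t)(\sigma_y^2+a_1t)+O(\bar t^{\,4}).\tag{C.2}$$

Put $t^*=h^{*2}$, so that $\sigma_y^2\gamma(t^*)=4a_2t^{*2}/d$. With $t=t^*e^y$, (C.2) becomes
$$\frac{\mathcal R(t^*e^y)}{a_2t^{*2}}=\Phi_0(y)+t^*\Phi_1(y)+O(\bar t^{\,2}),$$
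where
$$\Phi_0(y)=e^{2y}+\frac4de^{-dy/2},\qquad \Phi_1(y)=-\frac{a_3}{a_2}e^{3y}+\frac{4a_1}{d\sigma_y^2}e^{(1-d/2)y}.$$
This holds on a complex neighborhood of any fixed real interval. By Cauchy's estimates, it may be differentiated twice with the same remainder.

The function $\Phi_0$ is uniformly convex, with $\Phi_0'(0)=0$ and $\Phi_0''(0)=d+4$. For large $n$, the left side is therefore uniformly convex on the interval, and its minimizer is
$$y=-t^*\Phi_1'(0)/(d+4)+O(\bar t^{\,2}).$$
By uniform convexity, the remainder in (C.1) moves any minimizer by less than every fixed power of $1/n$. Since $\log(h^\circ/h^*)=y/2$, this proves (2.4).

**Part (ii), upper bounds.** For $G=1$, use $\hat h=n^{-1/(d+4)}$. For $G>5$, use only five evaluations. For $2\le G\le5$, Theorem 1 and (2.4) show that $\hat h_G$ has expected loss $O(n^{-\rho_G}+\bar t)$. This proves the claim for $d\in\{1,3\}$, and for $d=2$ with $G\le3$.

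For $d=2$ and $G\in\{4,5\}$, the leading term in (2.4) is $h^{*2}a_3/(4a_2)$. Use
$$\hat h=\hat h_G\exp\{-\hat h_G^2\,\hat c_3/(4\hat c_2)\}.$$
By (A.7), its expected loss is $O\{n^{-\rho_G}(1+\bar t/\tau)+\bar t^{\,2}\}$. This is $O(n^{-\rho_G})$, because $\bar t=n^{-1/3}=o(\tau)$.

**Part (ii), lower bounds.** On the submodel of Appendix B, let $T(u)$ be $\log h^*$ plus the leading term in (2.4). The remainder $O(\bar t^{\,2})$ is $o(n^{-\rho_G^\circ})$, so it suffices to prove the bound for $T$.

Suppose that $d\in\{1,3\}$. If $\rho_G<2/(d+4)$, the result follows from Theorem 2, since $T-\log h^*=O(\bar t)$. Otherwise, apply Lemma B.4 with $\psi=0$ and $x=1$. The resulting direction is invisible. It leaves $\sigma_y^2$, $a_2$ and $a_3$ unchanged, and it changes $a_1$ at unit speed. Hence
$$|v^\top\nabla T|=\frac{|d-2|\,h^{*2}}{d(d+4)\,u_0}\ge c\,\bar t,$$
and Lemma B.3 gives the rate $n^{-2/(d+4)}$.

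Suppose that $d=2$. Use the directions from the proof of Theorem 2(i), with $\delta=n^{-\rho_G}$. Along them, the derivative of $T-\log h^*$ is $O[\bar t\{\delta+|q'(0)|\}]$. For $G\in\{2,3,4\}$ we have $\min(\tau_1,\tau_2)\ge n^{-3/10}$, whereas $\bar t=n^{-1/3}$. By (B.10), this derivative is $o(\delta)$. The same is true for the other values of $G$, where $q'(0)=0$. Thus $|v^\top\nabla T|\ge c\delta$ for large $n$, and Lemma B.3 completes the proof. ∎
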